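# Smooth activations, critical depth, and a period-seven threshold in infinitely wide networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, a wide `ReLU` network preserves signal variance and mean squared gradients at every input scale and every depth. Statistical mixtures of smooth activations have been proposed as a way to recover this property without a kink. We determine how far that is possible for infinitely wide, fully connected networks with independent zero-mean weights, when the mixture may vary periodically with the layer. Fix a compact window of positive input variances, and require the variance and the accumulated gradient gain to stay within a factor $e^{\pm\eta}$ of their initial values at every layer. For period at most six and small $\eta$, the depth is at most $C\eta\kappa^3/\delta^4$. Here $\kappa$ is the mean squared curvature of a layer, $\delta$ is its nonlinearity, and $C$ depends only on the window. A `Swish`/`Softplus` mixture at the fraction $p_c=18/(\pi^2+12)$ attains this bound up to a constant when $\kappa/\delta$ is large. For every period of seven or more, every window and every $\eta>0$, we construct smooth nonlinear mixtures that meet the requirement to infinite depth. The threshold period $P$ is set by the sign of $1-4(\pi-2)\sin^2(\pi/P)$.

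## I. Introduction

A deep network is hard to train if its signals or gradients change exponentially with depth. At infinite width both obey deterministic recursions, and a critical initialization is one that keeps both steady [1–3]. For the `ReLU` family, one choice of weight variance does this for all input norms at once [3,4]. A smooth activation has a built-in scale, and the usual prescriptions make it critical at one chosen variance. Applications that differentiate the network twice, and whose inputs have varying norms, would benefit from having both properties.

Lesser and Chowdhury [5] proposed to combine them by letting each neuron draw its activation at random. The variance map is then linear in the mixing fraction. For `Tanh` and `Swish` its quadratic term cancels at $p=32/35$, and their simulations show nearly flat variance and susceptibilities at a nearby fraction. This raises a quantitative question. Among all mixtures of smooth activations, to what depth can variance and gradients be preserved over a whole window of input scales?

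Here we answer this question for infinitely wide networks at initialization whose mixtures repeat with a period of $P$ layers. The model of Ref. [5] has $P=1$. Criticality is tested at every layer, with tolerance $\eta$, on a fixed compact window of positive variances. We prove three results.

1. For $P\le6$ and small $\eta$, the depth is at most $C\eta\kappa^3/\delta^4$, where $\kappa$ and $\delta$ measure the curvature and nonlinearity of any one smooth nonlinear layer. This holds for any number of mixture components and any weight and bias variances (Theorem 2).
2. For large $\kappa/\delta$ the bound is attained, up to a constant, with $P=1$. The optimal construction mixes rescaled `Swish` and `Softplus` at $p_c=18/(\pi^2+12)$ (Theorem 1). Rescaled `Swish` alone reaches only a depth linear in $\kappa$.
3. For $P\ge7$ and every $\eta>0$, some smooth nonlinear mixtures remain critical to infinite depth (Theorem 3). Their curvature depends on $P$, $\eta$ and the window.

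The third result contains no limit in which the activations sharpen as the depth grows. Seven fixed smooth layers, repeated with fresh weights, work at all depths.

Earlier constructions address other parts of the problem. Gaussian–Poincaré normalization [6] preserves forward and backward norms at a single variance. Kernel shaping [7,8] and activations with a wide linear region [9] gain depth by making each layer nearly linear, which corresponds here to small $\delta$. At the zero-variance critical point of `Tanh`-like activations, both the variance and the Jacobian decay algebraically [3,10]. The closest precedent for our construction is due to Wolinski and Arbel [11], who built an activation with infinitely many stable variance fixed points. We borrow the idea of such a ladder of fixed points. The new difficulty is to put all its rungs on the edge of chaos together. We show that a smooth nonlinear mixture with $P=1$ cannot do this even for two rungs.

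The way around this obstruction resembles Kapitza's pendulum [12]. A modulation whose first-order effect averages to zero leaves a second-order effect that no static choice can produce. Here the modulated quantities are the mixing fraction and the activation threshold. The modulation also has a cost, and the gain first exceeds it at $P=7$.

Section II defines the critical depth and derives the monotonicity formula behind the depth bound. Section III establishes the cubic law, and Sec. IV gives the construction for $P\ge7$. Section V discusses limitations. Two auxiliary inequalities are proved in the appendices.

## II. Theoretical framework

We first recall the infinite-width recursions. We then identify a quantity that every mixture makes monotone in the input scale, and state two inequalities for its rate of increase.

### A. Kernel recursion and critical depth

We work with the standard deviation $r=\sqrt K$ of the preactivations. Let $\gamma_r$ be the density of $\mathcal N(0,r^2)$, and let $\gamma=\gamma_1$. A *mixture* is a probability law $\mathcal P$ on locally absolutely continuous functions $\sigma:\mathbb R\to\mathbb R$. The bracket $\langle\cdot\rangle_r$ averages over $\sigma\sim\mathcal P$ and $z\sim\gamma_r$, and $\mathbb E$ averages over $\sigma$ alone. We assume $0<\langle\sigma^2+\sigma'^2\rangle_r<\infty$ for all $r>0$.

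Weight and bias variances are absorbed by replacing $\sigma$ with $\sqrt{C_W}\,\sigma\pm\sqrt{C_b}$, with an independent fair sign. The kernel function and the perpendicular susceptibility are then

$$
g(r)=\langle\sigma^2\rangle_r,\qquad \chi(r)=\langle\sigma'^2\rangle_r .
$$

A *network* is a sequence of mixtures $\mathcal P_0,\mathcal P_1,\dots$, and it has period $P$ if $\mathcal P_{l+P}=\mathcal P_l$. With independent zero-mean weights and infinite width, the variance and the mean squared gradient gain obey [1–3,5]

$$
r_{l+1}^2=g_l(r_l),\qquad J_l=\prod_{j<l}\chi_j(r_j). \tag{1}
$$

All our theorems are statements about Eq. (1).

**Definition.** Fix $R>1$. A network is *$\eta$-critical to depth $L$* if

$$
\left|\log\frac{r_l^2}{r_0^2}\right|\le\eta,\qquad |\log J_l|\le\eta
\qquad\text{for all } r_0\in[1/R,R]\text{ and all } l\le L. \tag{2}
$$

Any compact window takes this form after a rescaling $\sigma(z)\to\sigma(az)/a$. At the center of the window we define the nonlinearity and the curvature of a mixture,

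$$
\delta=\mathbb E\,\mathrm{Var}_{z\sim\gamma}\,\sigma'(z),\qquad \kappa=\langle\sigma''^2\rangle_1 .
$$

A mixture is *smooth* if $\sigma\in C^2$ almost surely and $\kappa<\infty$. It is *nonlinear* if $\delta>0$. For comparison, $\sqrt2\,$`ReLU` has $\delta=1/2$.

Gaussian averages are Laplace transforms. With $\zeta=r^{-2}$, the function

$$
r\langle G\rangle_r=(2\pi)^{-1/2}\,\mathbb E\!\int G(z)e^{-\zeta z^2/2}dz
$$

is holomorphic on $\operatorname{Re}\zeta>b^{-2}$ and bounded there by $b\langle|G|\rangle_b$. This gives three facts, the last by Montel's theorem.

- **(F1)** The averages used below are real analytic in $r>0$.
- **(F2)** If $G\ge0$, then $r\langle G\rangle_r$ is nondecreasing.
- **(F3)** If $\langle|G_k|\rangle_b$ is bounded in $k$, a subsequence of $\langle G_k\rangle_r$ converges to a real analytic function on $(0,b)$, locally uniformly and with all derivatives.

### B. A monotonicity formula for mixtures

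The function $z\sigma'-\sigma$ vanishes exactly when $\sigma$ is of *`ReLU` type*, meaning that it is linear on each half-line and zero at the origin. Define

$$
D(r)=\langle(z\sigma'-\sigma)^2\rangle_r,\qquad
M(r)=\langle\sigma\,(z\sigma'-\sigma)\rangle_r,\qquad
W(r)=r\chi(r)-\frac{g(r)}r .
$$

**Lemma 1.** *Every mixture satisfies*

$$
W'(r)=\frac{D(r)}{r^2}. \tag{3}
$$

*Proof.* Writing $z=r\xi$ gives $rg'=2\langle z\sigma\sigma'\rangle_r$. Differentiating the Gaussian density gives $(r\chi)'=\langle z^2\sigma'^2\rangle_r/r^2$. Hence $r^2W'=\langle z^2\sigma'^2-2z\sigma\sigma'+\sigma^2\rangle_r$. ∎

Equation (3) is a one-dimensional formula of the kind introduced for blow-up and free-boundary problems by Giga and Kohn [13] and by Weiss [14].

**Corollary.** *Suppose a mixture is not almost surely of `ReLU` type. Then at most one $r>0$ satisfies both $g(r)=r^2$ and $\chi(r)=1$. If also $\sigma(0)=0$ almost surely, then $W>0$, and every nonzero fixed point has $\chi>1$.*

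*Proof.* Such an $r$ is a zero of $W$, which is strictly increasing. For the second claim, average the inequality $(\sigma(z)-\sigma(0))^2\le z\int_0^z\sigma'^2$ and use $\int_{|y|}^\infty z\gamma_r(z)dz=r^2\gamma_r(y)$. This gives

$$
\langle(\sigma-\sigma(0))^2\rangle_r\le r^2\chi(r). \tag{4}
$$

Thus $W\ge0$, and strict monotonicity gives $W>0$. ∎

The second claim covers the bias-free `Tanh`/`Swish` mixtures of Ref. [5]. At any nonzero variance fixed point, their Lyapunov exponent $\frac12\log\chi$ is strictly positive.

### C. Two inequalities

The first inequality says that a smooth nonlinear mixture cannot make $D$ too small. It is proved in Appendix A.

**Lemma 2.** *There is an absolute constant $C$ such that every smooth mixture satisfies $\delta^4\le C\kappa^3D(1)$.*

At a single scale, the Cauchy–Schwarz inequality gives $M^2\le gD$. The second inequality says that averaging over many scales improves the constant. It is proved in Appendix B.

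**Lemma 3.** *There is an absolute constant $C$ such that, for every mixture and all $0<a<b$,*

$$
\left(\int_a^b\frac{M}{r^2}\,dr\right)^{2}\le
\int_a^b\frac Dr\,dr\;
\left[\,0.65\int_a^b\frac g{r^3}\,dr+C\frac{g(a)}{a^2}+C\frac{g(b)}{b^2}\right]. \tag{5}
$$

Any number above $2/\pi$ could replace $0.65$. What we need is that it lies below $2/3$.

## III. Criticality from competing smoothings: the cubic law

We now find the largest critical depth for short periods. The optimal mixture combines two smoothings of `ReLU` whose leading errors have opposite signs.

### A. Analytical determination of $p_c$

Let $s(y)=1/(1+e^{-y})$. Let $f$ be `Swish`, $f(y)=ys(y)$, with probability $p$, and `Softplus`, $f(y)=\log(1+e^y)$, otherwise. For a smoothing width $w$ and a threshold shift $c$, put

$$
\sigma(z)=\sqrt2\,w\,f(z/w+c). \tag{6}
$$

**Lemma 4.** *Let $\mu=\sqrt{2/\pi}$ and*

$$
p_c=\frac{18}{\pi^2+12}\approx0.823 .
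$$

*For fixed $c$ and $w\to0$, the mixture (6) satisfies*

$$
g=r^2+2\mu cwr+c^2w^2+O(w^3),\qquad
\chi=1+\mu\Big(c+\frac p{p_c}-1\Big)\frac wr+O(w^3). \tag{7}
$$

*The errors are in the $C^1$ norm on any compact interval of $r>0$.*

*Proof.* Let $\Theta$ be the step function. Both $f^2-y_+^2$ and $f'^2-\Theta$ decay exponentially, and

$$
g=2\langle(z+cw)_+^2\rangle_r+2w^3\,\mathbb E\!\int(f^2-y_+^2)\,\gamma_r\big(w(y-c)\big)\,dy,
$$

$$
\chi=2\langle\Theta(z+cw)\rangle_r+2w\,\mathbb E\!\int(f'^2-\Theta)\,\gamma_r\big(w(y-c)\big)\,dy .
$$

Expand the first terms in $cw$. In the integrals use $2\gamma_r(u)=\mu/r+O(u^2)$, which may be differentiated in $r$. This gives Eq. (7) with $\mathbb E\int(f'^2-\Theta)$ in place of $p/p_c-1$.

For `Softplus`, $s^2=s-s'$ and $s-\Theta$ is odd, so $\int(s^2-\Theta)=-1$. For `Swish`, $f'^2=s^2+y(s^2)'+y^2s'^2$. Integration by parts gives $\int y(s^2)'=-\int(s^2-\Theta)$, so

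$$
\int(f'^2-\Theta)\,dy=\int y^2s'^2dy=\frac12\int u^2\operatorname{sech}^4u\,du=\frac{\pi^2-6}{18}.
$$

The last step uses $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ and $\int u^2\operatorname{sech}^2u\,du=\pi^2/6$. Finally, $p(\pi^2-6)/18-(1-p)=p/p_c-1$. ∎

**Theorem 1.** *Fix $R>1$. There are $w_0,c_0>0$ such that the following holds for $0<w\le w_0$ and $0<\lambda,\eta\le1$. In every layer, let each neuron use Eq. (6) with $c=0$ and $p=p_c$ with probability $\lambda$, and the identity otherwise. Then $\delta\asymp\lambda$ and $\kappa\asymp\lambda/w$, and the network is $\eta$-critical to depth $\lfloor c_0\eta\kappa^3/\delta^4\rfloor$.*

*Proof.* As $w\to0$ we have $\delta/\lambda\to1/2$ and $w\kappa/\lambda\to\mu\,\mathbb E\int f''^2>0$. Hence $\kappa^3/\delta^4\asymp1/(\lambda w^3)$. By Eq. (7), while $r_l\in[1/(2R),2R]$, one layer changes $\log r_l^2$ and $\log J_l$ by at most $C\lambda w^3$. Since $e^{1/2}<2$, induction gives Eq. (2) for all $l\le\eta/(C\lambda w^3)$. ∎

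The tuning is essential. Take $\lambda=1$, a fixed $p\ne p_c$, small $w$, and $\eta\le\log R$. By Eq. (7), the values of $\log\chi$ along the trajectories started at $1/R$ and $R$ differ by order $w$, with a fixed sign. The depth is then $O(\eta/w)=O(\eta\kappa)$, and retuning $C_W$ or $C_b$ does not remove this difference.

### B. Optimality up to period six

**Theorem 2.** *For every $R>1$ there are $\eta_0,C>0$ with the following property. Suppose a network of period $P\le6$ is $\eta$-critical to depth $L\ge P$, with $0<\eta\le\eta_0$. Then*

$$
L\sum_{l=0}^{P-1}D_l(1)\le C\eta. \tag{8}
$$

*In particular, $L\le C\eta\,\kappa_l^3/\delta_l^4$ for every smooth nonlinear layer $l$.*

*Proof.* The last claim follows from Eq. (8) and Lemma 2, after enlarging $C$. If Eq. (8) fails for all choices of $\eta_0$ and $C$, there is a sequence of networks with a common period $P\le6$ such that

$$
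\eta\to0,\qquad \nu:=\frac\eta L=o\Big(\sum_lD_l(1)\Big). \tag{9}
$$

We suppress the sequence index and pass to subsequences freely. The plan is to extract an exact second-order identity from this sequence and show that it violates Lemma 3.

Regard $r_l$ as a function of $r=r_0$, and let $F=r_P$. Define

$$
x_l=\frac{r^2\chi_l}{g_l}-1=\frac{rW_l}{g_l},\qquad m_l=\frac{M_l}{g_l},\qquad d_l=\frac{D_l}{g_l},
$$

so that $m_l^2\le d_l$. The gradient gain of one period, relative to its variance gain, is measured by

$$
\Gamma(r)=\log\frac{r^2J_P}{F(r)^2}=\sum_{l<P}\log\big(1+x_l(r_l)\big). \tag{10}
$$

*Step 1: approximate critical points are dense.* For $l<P$, the continuous map $r\mapsto r_l$ moves points of the window by a factor of at most $e^{\eta/2}$. Its image therefore eventually contains any compact subset of $(1/R,R)$. On this image, Eq. (2) puts $g_l/r^2$ and $\chi_l$ in $[e^{-2\eta},e^{2\eta}]$. By (F3), $g_l\to r^2$ with derivatives, locally uniformly on $(0,R)$. Since $M_l=rg_l'/2-g_l$, the functions $x_l$, $m_l$ and $W_l$ tend to zero locally uniformly on $(1/R,R)$.

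Fix $r\in(1/R,R)$ and put $n=\lfloor L/P\rfloor\ge L/(2P)$. The points $r,F(r),\dots,F^{n-1}(r)$ lie in $[re^{-\eta/2},re^{\eta/2}]$. By Eq. (2), the sum of $\Gamma$ over these points has modulus at most $2\eta$, and so does the sum of $\log(F(u)/u)$. The intermediate value theorem gives points $r',r''\to r$ with

$$
\Gamma(r')=O(\nu),\qquad \log\frac{F(r'')}{r''}=O(\nu). \tag{11}
$$

*Step 2: the monotonicity formula over one period.* For a single layer, Lemma 1 and $rg_l'=2(g_l+M_l)$ give

$$
r\,\frac{dx_l}{dr}=d_l-x_l(1+2m_l).
$$

From now on, $x_l,m_l,d_l$ are evaluated at $r_l$. With $\Lambda_l=d\log r_l/d\log r=\prod_{j<l}(1+m_j)$, we obtain

$$
\frac{d(r\Gamma)}{dr}=\sum_l\left[\log(1+x_l)+\Lambda_l\frac{d_l-x_l(1+2m_l)}{1+x_l}\right].
$$

Expand in the small quantities $x_l$ and $m_l$, and use $m_l^2\le d_l$ to bound the remainder. Locally uniformly on $(1/R,R)$,

$$
\frac{d(r\Gamma)}{dr}=\sum_l\Big[d_l+\frac{x_l^2}2-x_l\Big(2m_l+\sum_{j<l}m_j\Big)\Big]+o(1)\sum_l(d_l+x_l^2). \tag{12}
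$$

In particular, the right side is eventually at least $\frac12\sum_ld_l-C\sum_lx_l^2$.

*Step 3: rescaling.* Put $a=R^{-1/2}$ and $b=R^{1/2}$, and let $a',b'$ be the nearby points from Eq. (11). Define

$$
\varepsilon=\max_l\max_{r\in[a',b']}|W_l(r_l)|\to0 .
$$

Then $x_l=O(\varepsilon)$ on $[a',b']$. Integrate Eq. (12) over this interval and change variables, using $dr_l/dr\to1$. The result is

$$
\sum_l\int_{r_l(a')}^{r_l(b')}D_l(u)\,du\le C(\varepsilon^2+\nu). \tag{13}
$$

By (F2), $D_l(r)=O(\varepsilon^2+\nu)$ for each fixed $r<b$. Taking $r=1$ and using Eq. (9) shows that $\varepsilon>0$ and $\nu=o(\varepsilon^2)$.

By Lemma 1 and Eq. (13), $W_l$ varies by only $O(\varepsilon^2)$ on $[r_l(a'),r_l(b')]$. Hence $W_l/\varepsilon$ converges uniformly there to a constant $A_l$, with $\max_l|A_l|=1$. Also $\langle|\sigma(z\sigma'-\sigma)|\rangle_r\le\sqrt{g_lD_l}=O(\varepsilon)$ for each $r<b$. By (F3) and a diagonal argument,

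$$
D_l/\varepsilon^2\to\hat D_l,\qquad M_l/\varepsilon\to\hat M_l
$$

locally uniformly on $(0,b)$, with real analytic limits. On $(a,b)$ we therefore have $x_l/\varepsilon\to A_l/r$, $m_l/\varepsilon\to\hat M_l/r^2$ and $d_l/\varepsilon^2\to\hat D_l/r^2$.

*Step 4: three identities.* We claim that

$$
\sum_lA_l=0,\qquad \sum_l\hat M_l=0,\qquad
\sum_l\hat D_l+\frac{|A|^2}2=\frac1r\sum_lB_l\hat M_l, \tag{14}
$$

where $B_l=2A_l+\sum_{j>l}A_j$ and $|\cdot|$ is the Euclidean norm.

The first identity follows from $\Gamma(a')/\varepsilon\to0$. For the other two, take any $u<v$ in $(a,b)$. Integrate $\frac d{dr}\log(F/r)=(\Lambda_P-1)/r$ from $u''$ to $v''$ and divide by $\varepsilon$. Integrate Eq. (12) from $u'$ to $v'$ and divide by $\varepsilon^2$. By Eq. (11), both integrals tend to zero. Since $u$ and $v$ are arbitrary, the limiting integrands vanish on $(a,b)$, which gives Eq. (14) there. By analyticity, Eq. (14) holds on all of $(0,b)$.

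*Step 5: the role of the period.* Since $A\ne0$ sums to zero, we have $P\ge2$. The sequence $S_l=\sum_{j\ge l}A_j$ satisfies $S_P=S_0$, and

$$
A_l=S_l-S_{l+1},\qquad B_l=2S_l-S_{l+1}.
$$

Subtract from $S$ its mean. This shifts all $B_l$ by one constant, which leaves Eq. (14) unchanged because $\sum_l\hat M_l=0$. Expanding the squares gives $|B|^2=|S|^2+2|A|^2$. Fourier expansion on the $P$-cycle gives $|A|^2\ge4\sin^2(\pi/P)|S|^2$. For $2\le P\le6$ the prefactor is at least one, so

$$
|B|^2\le3|A|^2. \tag{15}
$$

*Step 6: averaging over scales.* Fix $T>0$ and put $X=\sum_l\int_{e^{-T}}^1\hat D_l\,dr/r$. Apply Lemma 3 to each layer on $[e^{-T},1]$, divide by $\varepsilon^2$, and pass to the limit. Since $g_l\to r^2$, the square bracket in Eq. (5) becomes $0.65T+2C$. Integrating the last identity of Eq. (14) against $dr/r$ now gives

$$
X+\frac{T|A|^2}2\le|B|\sqrt{X(0.65T+2C)}\le X+\frac{|B|^2}4(0.65T+2C).
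$$

Cancel $X$ and let $T\to\infty$. With Eq. (15), we find $2|A|^2\le0.65|B|^2\le1.95|A|^2$. This contradicts $A\ne0$. ∎

## IV. Infinite critical depth from period seven

The restriction $P\le6$ entered only through Eq. (15). We now show that it cannot be relaxed.

**Theorem 3.** *Let $P\ge7$, $R>1$ and $\eta>0$. There is a network of period $P$ that is $\eta$-critical to every depth. Each layer is a nonlinear mixture of at most four $C^\infty$ activations, all of whose derivatives are bounded. The activations can be taken uniformly as close to $\sqrt2\,$`ReLU` as desired, with each $\delta_l$ as close to $1/2$ as desired.*

Theorems 2 and 3 together give the threshold. On any fixed window, period-$P$ networks of smooth nonlinear layers reach infinite depth for every tolerance if and only if $P\ge7$.

The proof has three parts. We keep the notation $F$ and $\Gamma$ of Eq. (10). All error terms refer to $w\to0$ and hold in $C^1$ on compact intervals of $r>0$.

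### A. Modulating the mixture

Let layer $l$ use the `Swish`/`Softplus` mixture (6) with

$$
q_l=\frac15\cos\frac{2\pi l}P,\qquad c_l=q_{l+1}-q_l,\qquad p_l=p_c(1-q_{l+1}). \tag{16}
$$

These are valid probabilities because $6p_c/5<1$. Lemma 4 gives

$$
r_{l+1}=r_l+\mu c_lw+\frac{(1-\mu^2)c_l^2w^2}{2r_l}+O(w^3),\qquad
\chi_l=1-\frac{\mu q_lw}{r_l}+O(w^3).
$$

In particular $r_l=r+\mu(q_l-q_0)w+O(w^2)$. Since $\sum_lq_l=\sum_lc_l=0$, the first-order terms cancel over a period. What remains is

$$
\log\frac{F^2}{r^2}=\frac{(1-\mu^2)w^2}{r^2}\sum_lc_l^2+O(w^3),
$$

$$
\log J_P=\frac{\mu^2w^2}{r^2}\sum_l\Big[q_l(q_l-q_0)-\frac{q_l^2}2\Big]+O(w^3)
=\frac{\mu^2w^2}{2r^2}\sum_lq_l^2+O(w^3).
$$

Now use $\sum_lq_l^2=P/50$ and $\sum_lc_l^2=4\sin^2(\pi/P)\sum_lq_l^2$. Subtracting the two expansions gives

$$
\Gamma=\frac{\beta^2w^2}{r^2}+O(w^3),\qquad
\beta^2=\frac P{50\pi}\Big[1-4(\pi-2)\sin^2\frac\pi P\Big]. \tag{17}
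$$

The square bracket equals $3-\pi<0$ at $P=6$. It exceeds $0.14$ at $P=7$ and increases with $P$. We may therefore take $\beta>0$.

To leading order, $r\Gamma$ now decreases with $r$, the opposite of what Lemma 1 imposes on a single layer. A bias of variance $\beta^2w^2$ in one layer cancels this leading term.

### B. A ladder of critical fixed points

Any residual error would still accumulate with depth. To stop this, we create many fixed points of $F$ and make $\Gamma$ vanish exactly at each of them.

In the last layer of each period, replace $\sigma$ by

$$
\sigma+\sqrt2\,w^{3/2}\psi\pm w\tau,\qquad \tau=\beta+\sum_{i=1}^nt_i\psi_i, \tag{18}
$$

with an independent fair sign. The functions $\psi,\psi_i\in C_c^\infty(0,\infty)$ will be chosen independently of $w$. The estimates below are uniform for bounded $t\in\mathbb R^n$.

On the support of $\psi$ we have $\sigma=\sqrt2z+O(w)$ and $\sigma'=\sqrt2+O(w)$. The random sign removes all cross terms with $\tau$. The functions $g$ and $\chi$ of this layer thus change by

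$$
\Delta g=4w^{3/2}\langle z\psi\rangle_r+w^2\langle\tau^2\rangle_r+O(w^{5/2}),
$$

$$
\Delta\chi=4w^{3/2}\langle\psi'\rangle_r+w^2\langle\tau'^2\rangle_r+O(w^{5/2}).
$$

Since $r_{P-1}=r+O(w)$, the change in $\Gamma$ is $\Delta\chi-\Delta g/r^2+O(w^{5/2})$. Its $w^{3/2}$ term cancels, because Gaussian integration by parts gives $\langle z\psi\rangle_r=r^2\langle\psi'\rangle_r$. Hence

$$
F=r+w^{3/2}v(r)+O(w^2),\qquad v(r)=\frac{2\langle z\psi\rangle_r}r, \tag{19}
$$

$$
\Gamma=w^2G_t(r)+O(w^{5/2}),\qquad G_t(r)=\langle\tau'^2\rangle_r-\frac{\langle\tau^2\rangle_r-\beta^2}{r^2}. \tag{20}
$$

*Choice of $\psi$.* Take $0<\rho_1<\dots<\rho_n$ with

$$
\rho_1<1/R,\qquad \rho_n>R,\qquad \rho_{j+1}/\rho_j<e^{\eta/4}. \tag{21}
$$

Let $I\subset(0,\infty)$ be a compact interval containing these points in its interior. Put $y(r)=e^{-1/(2r^2)}$ and write

$$
y\prod_{j=1}^n\big(y-y(\rho_j)\big)=\sum_{i=1}^{n+1}b_iy^i .
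$$

If $\psi$ consisted of point masses $b_i/\sqrt i$ at $z=\sqrt i$, then $v$ would be this polynomial times $\mu/r^2$. Replacing the masses by narrow smooth bumps changes $v$ arbitrarily little in $C^1(I)$. We thus obtain $\psi\in C_c^\infty(0,\infty)$ for which $v$ has exactly $n$ zeros in $I$. They are simple, lie in the interior, and satisfy Eq. (21). We rename them $\rho_j$.

*Choice of $\psi_i$.* Let $\psi_i$ be a narrow bump of unit mass at $\sqrt i$. The matrix $\langle\psi_i\rangle_{\rho_j}$ is close to $y(\rho_j)^i/(\sqrt{2\pi}\rho_j)$, which is a Vandermonde matrix up to nonzero factors depending on $j$. It is therefore invertible. The map $\Phi(t)=(G_t(\rho_j))_{j\le n}$ satisfies

$$
\Phi(t)=Vt+O(|t|^2),\qquad V_{ji}=-\frac{2\beta\langle\psi_i\rangle_{\rho_j}}{\rho_j^2},
$$

and $V$ is invertible because $\beta>0$. Fix $t_0>0$ such that $|t-V^{-1}\Phi(t)|\le t_0/2$ whenever $|t|\le t_0$.

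*Choice of $t$.* By Eq. (19), $(F-r)/w^{3/2}\to v$ in $C^1(I)$, uniformly for $|t|\le t_0$. For small $w$, the map $F$ therefore has exactly $n$ fixed points $r_j^\star(w,t)$ in $I$. They are continuous in $t$ and converge uniformly to $\rho_j$.

By Eq. (20), the continuous map $\Phi_w(t)=(\Gamma(r_j^\star)/w^2)_{j\le n}$ converges uniformly to $\Phi$. So for small $w$, the map $t\mapsto t-V^{-1}\Phi_w(t)$ sends the ball $|t|\le t_0$ into itself. Brouwer's theorem gives a $t$ with $\Phi_w(t)=0$. For this $t$,

$$
F(r_j^\star)=r_j^\star,\qquad \Gamma(r_j^\star)=0,\qquad j=1,\dots,n. \tag{22}
$$

All $n$ fixed points lie exactly on the edge of chaos.

### C. Propagation to infinite depth

Let $Z=\{r_1^\star,\dots,r_n^\star\}$. Because the zeros of $v$ are simple, the $C^1$ convergence in Eq. (19) gives

$$
|F(r)-r|\ge C^{-1}w^{3/2}\operatorname{dist}(r,Z)\qquad(r\in I).
$$

Equations (20) and (22) give $|\Gamma(r)|\le Cw^2\operatorname{dist}(r,Z)$. Consequently

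$$
|\Gamma(r)|\le C\sqrt w\,|F(r)-r|\qquad(r\in I), \tag{23}
$$

with $C$ independent of small $w$. The gradient error in one period is thus bounded by the distance that the variance moves.

For small $w$, the map $F$ is increasing on $I$ and the points $r_j^\star$ satisfy Eq. (21). The orbit of any $r\in[1/R,R]$ is then monotone and stays between two neighboring fixed points. Hence $|\log(r_{kP}^2/r^2)|\le\eta/2$ for every $k$. Along a monotone orbit the right side of Eq. (23) telescopes, so

$$
\left|\log J_{kP}-\log\frac{r_{kP}^2}{r^2}\right|
\le\sum_{j<k}|\Gamma(F^j(r))|\le C\sqrt w\,|I| .
$$

An incomplete period changes $\log r_l^2$ and $\log J_l$ by $O(w)$. Therefore Eq. (2) holds for all $l$ once $w$ is small enough.

Finally, the activations in Eqs. (6) and (18) are $C^\infty$ with bounded derivatives, and they differ from $\sqrt2\,$`ReLU` by $O(w)$ uniformly. Their first derivatives are bounded uniformly in $w$ and converge to $\sqrt2\,\Theta$ away from the origin, so $\delta_l\to1/2$. This proves Theorem 3. ∎

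## V. Outlook

Within the infinite-width theory and at small tolerance, smooth mixtures of period at most six imitate `ReLU` to a depth of order $\eta\kappa^3/\delta^4$ and no further. Two standard activations already reach this order. From period seven on, finite curvature no longer bounds the depth.

In Theorem 3, the variance eventually settles on a rung of the ladder. The input norm is therefore retained only to relative accuracy $\eta$, and the product of parallel susceptibilities is not controlled.

No period can make the return exact at all scales of the window. Suppose $F(r)=r$ and $J_P=1$ on an interval. By (F1) the same holds for all $r>0$. By Eq. (4) and (F2), $g_l(r)\to\mathbb E\,\sigma(0)^2$ as $r\to0$, so $F(0^+)=0$ forces $\sigma(0)=0$ in every layer. Equation (4) and the Corollary then give $\Gamma>0$ as soon as one layer is smooth and nonlinear, a contradiction.

Our results concern initialization, with the width sent to infinity before the depth. They do not address training, correlations between distinct inputs, or higher input derivatives, which can grow even at criticality [15]. The constants in Theorem 2 come from compactness and are not explicit. We have also not estimated how the curvature in Theorem 3 must grow as $\eta\to0$, which is the main question for practical use.

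Finally, the number seven belongs to criterion (2), which tests every layer. If the variance may be strongly distorted within a period and is tested only at its end, the minimal period remains open.

## Appendix A: Curvature bounds the homogeneity defect from below

We prove Lemma 2. Assume $\delta>0$, and first consider one activation. Expand $\sigma=\sum_na_nH_n$ and $z\sigma'-\sigma=\sum_ne_nH_n$ in the orthonormal Hermite polynomials of $\gamma$. Then

$$
\delta=\sum_{n\ge2}na_n^2,\qquad \kappa=\sum_{n\ge2}n(n-1)a_n^2\ge\delta,\qquad D(1)=\sum_ne_n^2 .
$$

The relations $H_n'=\sqrt nH_{n-1}$ and $zH_n=\sqrt{n+1}H_{n+1}+\sqrt nH_{n-1}$ give

$$
e_n=(n-1)a_n+\sqrt{(n+1)(n+2)}\,a_{n+2}.
$$

Put $\omega_2=\omega_3=1$ and $\omega_{n+2}=\omega_n\sqrt{(n+1)(n+2)}/(n-1)$. The ratio $\omega_{n+2}/\omega_n$ equals $1+5/(2n)+O(n^{-2})$, so $\omega_n\asymp n^{5/4}$. The numbers $u_n=\omega_n|a_n|$ then satisfy

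$$
u_n\le u_{n+2}+Cn^{1/4}|e_n|\qquad(n\ge2). \tag{A1}
$$

Let $N\ge2$ be an integer. The range $(N,2N]$ contains at least $N/3$ integers of each parity. For each parity, some $m$ in this range therefore has $m(m-1)a_m^2\le3\kappa/N$, and so $u_m^2\le C\kappa N^{-1/2}$. Iterate Eq. (A1) up to this $m$ and apply the Cauchy–Schwarz inequality. This gives

$$
u_n^2\le C\big(\kappa N^{-1/2}+N^{3/2}D(1)\big)\qquad(2\le n\le N).
$$

Now $na_n^2\le Cn^{-3/2}u_n^2$, the series $\sum n^{-3/2}$ converges, and $\sum_{n>N}na_n^2\le\kappa/N$. Hence

$$
\delta\le C_1\big(\kappa N^{-1/2}+N^{3/2}D(1)\big) \tag{A2}
$$

with an absolute constant $C_1\ge1$.

Equation (A2) is linear in $\delta$, $\kappa$ and $D(1)$, so it also holds for mixtures. Choose $N=\lceil(2C_1\kappa/\delta)^2\rceil$. The first term on the right is then at most $\delta/2$, which leaves $\delta\le C(\kappa/\delta)^3D(1)$. ∎

## Appendix B: The Cauchy–Schwarz inequality across scales

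We prove Lemma 3. For $j=1,2,3$ and $z\ne0$, define

$$
k_j(z)=\int_a^b\frac{\gamma_r(z)}{r^j}\,dr=|z|^{-j}\int_{|z|/b}^{|z|/a}\xi^{j-1}\gamma(\xi)\,d\xi .
$$

Fubini's theorem and the Cauchy–Schwarz inequality give

$$
\left(\int_a^b\frac M{r^2}\,dr\right)^2
=\left(\mathbb E\!\int\sigma\,(z\sigma'-\sigma)\,k_2\,dz\right)^2
\le\int_a^b\frac Dr\,dr\cdot\mathbb E\!\int\sigma^2\frac{k_2^2}{k_1}\,dz .
$$

We bound the last factor on three regions that cover the line.

The integrals of $\gamma$, $\xi\gamma$ and $\xi^2\gamma$ over $(0,\infty)$ are $1/2$, $1/\sqrt{2\pi}$ and $1/2$. Thus $k_2^2/(k_1k_3)\to2/\pi<0.65$ as $|z|/b\to0$ and $|z|/a\to\infty$. There is therefore an absolute constant $N$ such that $k_2^2/k_1\le0.65\,k_3$ whenever $Na\le|z|\le b/N$. This region contributes at most

$$
0.65\,\mathbb E\!\int\sigma^2k_3\,dz=0.65\int_a^b\frac g{r^3}\,dr .
$$

Elsewhere we use $k_2^2/k_1\le k_3$, which always holds by the Cauchy–Schwarz inequality. For $|z|\le Na$,

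$$
k_3(z)\le\int_a^\infty\frac{dr}{\sqrt{2\pi}\,r^4}\le C\,\frac{\gamma_a(z)}{a^2}.
$$

For $u=|z|/b\ge1/N$,

$$
k_3(z)\le\frac1{b^3u^3}\int_u^\infty\xi^2\gamma(\xi)\,d\xi\le C\,\frac{\gamma(u)}{b^3}=C\,\frac{\gamma_b(z)}{b^2}.
$$

These two regions contribute at most $Cg(a)/a^2$ and $Cg(b)/b^2$. Adding the three contributions proves Eq. (5). ∎
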